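# Stable Prediction Beyond Graph Surgery: What Else Transports, and at What Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph surgery protects a predictor against dataset shift by building it from identifiable interventional distributions. We determine how much more a stable estimator can learn when the observed variables are discrete. On an eight-variable selection diagram, we construct an exactly stable estimator with worst-case squared error at most $5\varepsilon$. On the same problems, surgery stays within $\varepsilon$ of the chance level $1/4$ or does worse, as does every method built from stable, identifiable observational, interventional or counterfactual probabilities. We then characterize all stable estimators on all diagrams, with no regularity assumption. Beyond the stable identifiable c-factors, they learn exactly which connected component of a level set contains the source distribution. Finally, this information can be intractable. On a second eight-variable diagram a stable estimator predicts almost perfectly, but no polynomial-time stable estimator is appreciably better than chance unless P = PSPACE.

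## 1 INTRODUCTION

A model fitted at one hospital is often used at others, where treatment policies differ. A developer who cannot see the deployment data may therefore ask for a *stable* estimator, whose output does not depend on which hospital supplied the training data. Subbaswamy, Schulam and Saria (2019) obtain one by *graph surgery*. They mark the mutable mechanisms in a causal diagram, intervene on the corresponding variables, and predict with an interventional distribution that the ID algorithm can identify.

Their optimality theorem compares surgery with other transportable statistical and causal relations, and they interpret it as saying that surgery is the best stable estimator. But an estimator need not be such a relation. Can some other function of the training distribution be just as stable and predict much better?

It can. Suppose we must predict a binary condition $T$ from a marker $Y$ and a treatment $M$ within subgroups $Z$, as in Figure 1a. The treatment policy varies and shares a hidden cause with the marker. This makes the joint interventional law of $T$ and $Y$ unidentifiable.

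A few patients undergo one of two audits, assigned by switches $I$ and $J$, which use auxiliary readings $B$ and $R$. With $\oplus$ denoting addition modulo 2, one audit checks that $T\oplus M=B\oplus R$, and the other that $Y=B\oplus R$. Neither reveals how $T$ relates to $Y$. If both nearly always pass, however, then $T\oplus M\oplus Y$ nearly always equals the sum of the two values that $R$ would take in the audits. The diagram makes that sum independent of $T\oplus M\oplus Y$, so both are nearly constant. No treatment policy can move this constant, and any hospital's data reveal it.

| Variable | Observed parents in (a) | Observed parents in (b) | Hidden parents |
|---|---|---|---|
| $M$ (mutable) | none | none | $U_3$ |
| $T$ (target) | $Z,I,M$ | $Z_1,M$ | $U_1$ |
| $Y$ | $J$ | $Z_1$ | $U_1,U_3$ |
| $B$ | none | $Z_3$ | $U_1,U_2$ |
| $R$ | $Z,I,J$ | $Z_2$ | $U_2$ |

*Figure 1: Two selection diagrams, each with the single selection edge $S\to M$. The observed variables $Z,I,J$ in (a) and $Z_1,Z_2,Z_3$ in (b) have no parents.*

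**Contributions:** We turn this example into a separation between near-perfect stable prediction and chance-level prediction by surgery and its counterfactual extensions (Theorem 4). We give a sound and complete description of all stable estimators (Theorems 1 and 2) and bound the information they add to surgery (Theorem 3). We then show that using all of this information is PSPACE-hard (Theorem 5).

## 2 RELATED WORK

Surgery generalizes prediction from invariant feature sets (Rojas-Carulla et al., 2018). Subbaswamy, Chen and Saria (2022) extend it to a hierarchy of stable conditional, interventional and counterfactual distributions. Our lower bound covers the identifiable members of all three levels, combined in any way.

Another line of work asks whether a particular invariant predictor is minimax. Van Ommen (2019) analyzes the worst-case distribution in the diagnosis example of the surgery paper. Liu et al. (2023) show that conditioning on fewer variables can reduce worst-case risk. Kühne, Schur and Peters (2026) give conditions and counterexamples for optimality of the stable blanket. In our example no choice of variables helps, because the identifiable stable distributions lack the information needed to predict. Jalaldoust, Bellot and Bareinboim (2024) minimize the worst risk over all causal models compatible with the data. That objective can exploit constraints like ours, but it does not require the same output from every training environment.

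The ID algorithm is complete for interventional distributions (Shpitser and Pearl, 2006). Kivva, Novik and Kiyavash (2026) show that do-calculus is incomplete when the input is a more general collection of distributions. We keep the classical input and allow a more general output.

The closest technical work is the parameterization of nested Markov models by Evans and Richardson (2019), and the proof by Evans (2018) that hidden-variable models have full dimension in those parameters. Lemma 2 is a variant of that parameterization. Lemma 3 extends the dimension result to a statement about pairs of environments near every positive instance, using parity constructions like those of Evans and of Shpitser and Pearl. Our examples rest on the nonconvexity caused by independent hidden sources (Branciard, Gisin and Pironio, 2010). They borrow from two-prover zero-knowledge proofs the idea of certifying a secret without revealing it (Ben-Or et al., 1988).

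## 3 METHODS

Section 3.1 fixes the setting, Section 3.2 gives the estimator for Figure 1a, and Section 3.3 describes all stable estimators.

### 3.1 Preliminaries

**Notation:** A selection diagram has observed variables $\mathbf O$, hidden variables $\mathbf U$ and mutable variables $\mathbf M\subseteq\mathbf O$. Each observed variable takes finitely many values, at least two, and $K$ is the number of joint states. Hidden variables are independent roots with finite but unbounded state spaces. The latent projection $\mathcal G$ has a bidirected edge between any two variables with a common hidden parent. We write $pa(V)$ for the observed parents of $V$.

An *instance* specifies the laws of the hidden variables and a mechanism $p_V$ for each observed $V$ given its observed and hidden parents. It is *positive* if all mechanism probabilities are positive. Let $\mathcal P$ be the set of observed distributions of positive instances.

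A *data generating process* (DGP) fixes everything except the mechanisms of $\mathbf M$. Each choice of those mechanisms is an *environment*. The *worst-case risk* of a predictor $f$ is the supremum of $\mathbb E(T-f(\mathbf O\setminus T))^2$ over all environments.

**Definition 1 (Stability).** An estimator is any map $\psi$ defined on $\mathcal P$. It is *stable* if $\psi(P)=\psi(P')$ whenever $P$ and $P'$ come from two positive environments of one DGP.

This formalizes, at the population level, the independence from selection variables required by Subbaswamy et al. (2019). As for surgery, it must hold for every DGP of the diagram.

**C-factors:** For $\mathbf W\subseteq\mathbf O$ let
$$Q[\mathbf W]=\sum_{\mathbf u}P(\mathbf u)\prod_{V\in\mathbf W}p_V .$$
This is the law of $\mathbf W$ under intervention on all other observed variables. It is a function of $\mathbf W\cup pa(\mathbf W)$.

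A *sink* of $\mathbf W$ is a member with no child in $\mathbf W$. The *c-components* of $\mathbf W$ are its connected components under the bidirected edges within $\mathbf W$. We use two facts from Tian and Pearl (2002).

- **(Q1)** If $V$ is a sink of $\mathbf W$, then $\sum_vQ[\mathbf W]=Q[\mathbf W\setminus V]$.
- **(Q2)** $Q[\mathbf W]$ is the product of $Q[\mathbf C]$ over the c-components $\mathbf C$ of $\mathbf W$. If $V_1,\dots,V_r$ is a topological order of $\mathbf W$, then $Q[\mathbf C]=\prod_{V_i\in\mathbf C}Q[V_1,\dots,V_i]/Q[V_1,\dots,V_{i-1}]$.

The *intrinsic* sets are defined recursively. The c-components of $\mathbf O$ are intrinsic. If $\mathbf C$ is intrinsic with sink $V$, so are the c-components of $\mathbf C\setminus V$. By (Q1) and (Q2), the c-factors of intrinsic sets are rational functions of $P$ with positive denominators.

**Definition 2 (Surgery statistic).** Let $\mathcal K$ be the family of intrinsic sets disjoint from $\mathbf M$. The *surgery statistic* is $\kappa(P)=(Q[\mathbf C])_{\mathbf C\in\mathcal K}$.

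The statistic $\kappa$ involves no mutable mechanism, so it is stable. Every identifiable distribution that intervenes on a superset of $\mathbf M$ is computed from it (Richardson et al., 2023).

**Lemma 1.** In both diagrams of Figure 1, knowing $\kappa$ is equivalent to knowing $Q[T,B,R]$, $Q[Y,B,R]$ and the laws of the three parentless observed variables.

*Proof.* The only c-component with several members is $\{M,T,Y,B,R\}$. Deleting $Y$ shows that $\{T,B,R\}$ is intrinsic. Deleting $T$ and then $M$ shows that $\{Y,B,R\}$ is intrinsic.

While $T$ and $Y$ both remain, $M$ is not a sink and the path $M\leftrightarrow Y\leftrightarrow T$ survives. So no set in $\mathcal K$ contains both $T$ and $Y$. The remaining entries of $\kappa$ are therefore margins of the two listed c-factors, by (Q1). ∎

### 3.2 The Audit Estimator

In Figure 1a let $Z$ take $k\ge2$ values, and let the other observed variables be binary.

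> **Algorithm 1: Audit Estimator**
>
> 1. For each $z$ and each $m\in\{0,1\}$ compute
> $$e_m(z)=P(T\oplus M\oplus B\oplus R=1\mid z,\ I=0,\ J=1,\ M=m),$$
> $$e(z)=P(Y\oplus B\oplus R=1\mid z,\ I=1,\ J=0).$$
> 2. Put $\delta(z)=e_0(z)+e_1(z)+e(z)$. If some $\delta(z)\ge1/2$, return FAIL.
> 3. Let $\hat g(z)$ be the more likely value of $T\oplus M\oplus Y$ given $Z=z$ and $I=J=0$.
> 4. Return the predictor $Y\oplus M\oplus\hat g(Z)$.

The probabilities compared in step 3 are not stable. Passing step 2 guarantees that their order is.

**Proposition 1.** Algorithm 1 is stable. If it returns a predictor on input $P$, then in every DGP that can generate $P$, the worst-case risk of that predictor is at most $\max_z\delta(z)+P(I=1\text{ or }J=1)$.

*Proof.* Fix a DGP and a value $z$. Write each observed variable as a function of its parents and a private noise. Define the following potential values.

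- $\tau_m$ is $m$ plus the value of $T$ at $(Z,I,M)=(z,0,m)$, modulo 2.
- $Y_0$ is the value of $Y$ at $J=0$.
- $R_{ij}$ is the value of $R$ at $(Z,I,J)=(z,i,j)$.

The triple $(Z,I,J)$ is independent of these values, $B$ and $M$ jointly. Moreover $M$ depends only on $U_3$ and its own noise, so it is independent of $(\tau_m,B,R_{01})$. Hence
$$e_m(z)=\Pr(\tau_m\oplus B\oplus R_{01}=1),\qquad e(z)=\Pr(Y_0\oplus B\oplus R_{10}=1).$$
Thus $\delta(z)$ is the same in all positive environments.

Put $D=R_{01}\oplus R_{10}$. By a union bound, $\tau_0\oplus Y_0=\tau_1\oplus Y_0=D$ with probability at least $1-\delta(z)$. Since $D$ depends only on $U_2$ and the noise of $R$, it is independent of $(\tau_0,\tau_1,Y_0)$. Averaging over $D$ gives a constant $\theta(z)$, not depending on the environment, such that
$$\Pr\big(\tau_0\oplus Y_0=\tau_1\oplus Y_0=\theta(z)\big)\ge1-\delta(z).$$
This event covers both values of $M$. So in every environment,
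$$P\big(T\oplus M\oplus Y=\theta(z)\mid z,\ I=J=0\big)\ge1-\delta(z).$$
If $\delta(z)<1/2$, then $\hat g(z)=\theta(z)$ in every positive environment. Both claims follow. ∎

### 3.3 Soundness and Completeness

We now return to arbitrary diagrams. The theorems in this section and the next are proved in the appendix.

**Definition 3 (Cell).** A *cell* is a connected component of a level set of $\kappa$ in $\mathcal P$.

**Theorem 1 (Soundness).** All positive environments of a DGP lie in one cell. Hence every estimator that is constant on cells is stable.

**Theorem 2 (Completeness).** Every stable estimator is constant on cells.

No continuity or measurability is assumed. The map from $P$ to its cell is therefore the most informative stable estimator. For a fixed diagram, it adds at most polynomially many bits in $K$ to the surgery statistic, and it can add linearly many.

**Theorem 3.** With $n$ observed and $h$ hidden variables, every level set of $\kappa$ has at most $(2d)^{2N}$ cells, where $d=\max(3,n+h)$ and $N=hK+nK^{h+1}$. In Figure 1a, some level set has at least $2^{K/128}$ cells.

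## 4 CONNECTIONS WITH EXISTING APPROACHES

### 4.1 Relationship with Graph Surgery

In many diagrams cells add nothing.

**Proposition 2.** Let $\mathbf W$ be the union of the sets in $\mathcal K$. If every c-component of $\mathbf W$ is intrinsic, then every stable estimator is a function of $\kappa$.

*Proof.* Move each mechanism outside $\mathbf W$ linearly to the uniform mechanism. This keeps the instance positive and fixes $\kappa$. The final distribution is proportional to $Q[\mathbf W]$, which $\kappa$ determines by (Q2). So each level set is connected, and Theorem 2 applies. ∎

This covers all diagrams without hidden variables and all diagrams drawn by Subbaswamy et al. (2019). It excludes Figure 1, where the two overlapping sets of Lemma 1 have a union that is not intrinsic. We show that a very broad class of methods then loses almost all predictive information.

**Definition 4.** A *stable query* is a real-valued stable estimator of either of the following kinds:

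- the restriction of a real-analytic function defined on a neighborhood of $\mathcal P$;
- an identifiable probability, or conditional probability, of fixed observational, interventional or counterfactual events.

An estimator is *query-based* if it is an arbitrary function of any family of stable queries.

In particular, every function of $\kappa$ is query-based.

For $g:\{1,\dots,k\}\to\{0,1\}$ and $0<\varepsilon<1$, define a DGP $\mathcal D_g$ on Figure 1a. Let $Z$ and the bits $U_1,U_2$ be uniform. Let $I,J,U_3,N_T,N_Y,N_B,N_R$ be Bernoulli($\varepsilon$). All of these are independent. Set
$$\begin{aligned}
T&=(1-I)\,(U_1\oplus M\oplus g(Z))\oplus N_T,\\
Y&=(1-J)\,U_1\oplus U_3\oplus N_Y,\\
B&=U_1\oplus U_2\oplus N_B,\\
R&=(1-I)J\,(U_2\oplus g(Z))\oplus I(1-J)\,U_2\oplus N_R .
\end{aligned}\tag{1}$$

**Theorem 4 (Separation).** Let $0<\varepsilon<1/20$.

1. From any positive environment of $\mathcal D_g$, Algorithm 1 recovers $g$. Its worst-case risk is at most $5\varepsilon$.
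2. A query-based estimator has the same output for all $g$ and all positive training environments. If that output is a predictor, its worst-case risk, averaged over $g$, is at least $(1-\varepsilon)^2/4$.
3. For every $g$, every candidate predictor examined by the surgery algorithm (Subbaswamy et al., 2019, Algorithm 2) has worst-case risk at least $1/4-\varepsilon$.

The constant predictor $1/2$ has risk $1/4$, so the gap tends to the full distance between perfect prediction and chance. Part 3 holds however the final candidate is selected. Thus the optimality of surgery among transportable relations does not extend to stable estimators, even up to a constant factor.

Analyticity in Definition 4 cannot be weakened to smoothness. Take a $C^\infty$ function $\rho$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1/3,\infty)$, and return
$$\tfrac12+\rho(\delta(Z))\big((Y\oplus M\oplus\hat g(Z))-\tfrac12\big).$$
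By the proof of Proposition 1 this estimator is stable, and $\hat g(z)$ is locally constant wherever $\delta(z)\le1/3$. It is therefore $C^\infty$ near $\mathcal P$. It agrees with Algorithm 1 on $\mathcal D_g$ when $\varepsilon\le1/40$.

### 4.2 Stability As a Computational Constraint

For a fixed diagram, surgery runs in time polynomial in the size of the table $P$. One might hope to extend it to an efficient procedure that finds every opportunity like Algorithm 1. We rule this out.

We use Figure 1b. There $T$ is a four-bit vector, and the label to be predicted is a fixed parity $\ell(T)$ of two of its bits. Only the state spaces of $Z_1,Z_2,Z_3$ grow. An estimator is *efficient* if it maps a rational table $P$ to a rational table of predictions, or to FAIL, in polynomial time.

**Theorem 5 (Hardness).** Fix a rational $\varepsilon$ with $0<\varepsilon\le1/400$. There is a class $\mathcal F$ of DGPs on Figure 1b with the following properties.

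1. Some stable estimator, trained in any positive environment of any DGP in $\mathcal F$, has worst-case risk at most $3\varepsilon$.
2. If an efficient stable estimator always achieves worst-case risk below $1/4-3\varepsilon$ on $\mathcal F$, then P = PSPACE.

Moreover, on this diagram it is PSPACE-hard to decide whether two given members of $\mathcal P$ lie in the same cell.

The cost comes entirely from exact stability. Without that requirement, a majority vote on $\ell(T)\oplus\ell(Y)$ achieves risk at most $3\varepsilon$ on $\mathcal F$.

## 5 A WORKED COMPARISON

The shift in (1) also defeats ordinary regression. Train in the environment $M=U_3\oplus N_M$, where $N_M$ is an independent Bernoulli($\varepsilon^2$) bit. Then $P(U_3=0\mid M=1)=\varepsilon/(1+2\varepsilon)\le\varepsilon$.

On $I=J=0$, the residual $T\oplus Y\oplus M\oplus g(Z)$ equals $N_T\oplus U_3\oplus N_Y$. Given $M$, it is independent of the other covariates. So when $I=J=0$ and $M=1$, the regression function is within $3\varepsilon$ of the complement of $Y\oplus M\oplus g(Z)$. If the deployment hospital treats everyone, its risk is at least $(1-5\varepsilon)(1-3\varepsilon)^2\ge1-11\varepsilon$.

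| Method | Worst-case risk |
|---|---|
| Regression in this source environment | $\ge1-11\varepsilon$ |
| Any surgery candidate | $\ge1/4-\varepsilon$ |
| Any query-based estimator, averaged over $g$ | $\ge(1-\varepsilon)^2/4$ |
| Audit estimator | $\le5\varepsilon$ |

*Table 1: Proved bounds for the DGPs (1) with $\varepsilon<1/20$.*

## 6 CONCLUSION

A stable estimator can learn the surgery statistic, the cell of the source distribution, and nothing else. The cell adds only finitely many bits. Those bits can make the difference between chance and near-perfect prediction, and they can be PSPACE-hard to use.

Our results concern population distributions with finite state spaces and positive training mechanisms. The examples are designed, and we make no claim about how often such structure occurs in practice. Proposition 2 gives a sufficient condition for cells to add nothing. A necessary and sufficient graphical condition remains open.

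# Appendix

## A Coordinates

Let $A_V$ be the operator that averages a function over the values of $V$. For an intrinsic set $\mathbf C$, let $E_{\mathbf C}$ be the space of functions of $\mathbf C\cup pa(\mathbf C)$ that sum to zero over each sink of $\mathbf C$. The operator $\Pi_{\mathbf C}=\prod_{V\text{ sink}}(\mathrm{Id}-A_V)$ projects onto this space. Define
$$\lambda_{\mathbf C}(P)=\Pi_{\mathbf C}Q[\mathbf C],\qquad\lambda(P)=(\lambda_{\mathbf C}(P))_{\mathbf C}\in E=\bigoplus_{\mathbf C\text{ intrinsic}}E_{\mathbf C}.$$

**Lemma 2.** The map $\lambda$ is a homeomorphism from $\mathcal P$ onto its image. Moreover, $\kappa(P)=\kappa(P')$ if and only if $\lambda_{\mathbf C}(P)=\lambda_{\mathbf C}(P')$ for all $\mathbf C\in\mathcal K$.

*Proof.* Expanding $\Pi_{\mathbf C}$ expresses $Q[\mathbf C]-\lambda_{\mathbf C}$ as a signed sum of averages of $Q[\mathbf C]$ over nonempty sets of sinks. By (Q1), each term is a linear function of some $Q[\mathbf C\setminus V]$ with $V$ a sink. By (Q2), that is a product of c-factors of smaller intrinsic sets.

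By induction, $Q[\mathbf C]$ is a fixed polynomial in the $\lambda_{\mathbf D}$ with $\mathbf D\subseteq\mathbf C$. Intrinsic subsets of members of $\mathcal K$ belong to $\mathcal K$, which gives the second claim. By (Q2), $P=Q[\mathbf O]$ is a polynomial in $\lambda$. Since $\lambda$ is continuous in $P$, the first claim follows. ∎

**Lemma 3.** The set $\lambda(\mathcal P)$ is open in $E$. For each $P\in\mathcal P$ and each sufficiently close $P'\in\mathcal P$ with $\kappa(P')=\kappa(P)$, some DGP has positive environments generating $P$ and $P'$.

*Proof.* **Step 1: a product basis.** The space $E_{\mathbf C}$ is spanned by products $\prod_{X\in\mathbf C\cup pa(\mathbf C)}g_X(x)$ in which $g_X$ sums to zero for each sink $X$ of $\mathbf C$. Every other $X$ in this product has a child in $\mathbf C$. Choose one and call it $c(X)$.

Put $h_X=g_X$ for sinks and $h_X=1$ for $X\notin\mathbf C$. For the remaining $X$, choose a nowhere-zero function $h_X$ with sum zero. For $V\in\mathbf C$ set
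$$\phi_V=h_V(v)\prod_{X:\,c(X)=V}\frac{g_X(x)}{h_X(x)} .$$
Then $\phi_V$ depends only on $V$ and $pa(V)$, it satisfies $\sum_v\phi_V=0$, and $\prod_V\phi_V=\prod_Xg_X$.

So each $E_{\mathbf C}$ has a basis of such products. List all these basis elements as $\chi_j=\prod_{V\in\mathbf C_j}\phi_{jV}$.

**Step 2: a perturbed instance.** Fix a positive instance generating $P$. For each $j$ choose a bidirected spanning tree of $\mathbf C_j$ and a root. Take the root to be mutable whenever $\mathbf C_j$ meets $\mathbf M$.

For every edge of every tree, append a fresh independent uniform sign to a common hidden parent of its endpoints. Let $\sigma_{jV}$ be the product of the signs on the edges of tree $j$ at $V$. Replace each mechanism by
$$p_V+\sum_{j:\,V\in\mathbf C_j}c_{jV}\,\sigma_{jV}\,\phi_{jV},$$
where $c_{jV}=t_j$ at the root of tree $j$ and $c_{jV}=\eta$ elsewhere. Fix a small $\eta>0$. For all small $t$, these are positive mechanisms.

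**Step 3: its c-factors.** Expand the product defining the new c-factor $Q_t[\mathbf W]$. In a given term, let $\mathbf W_j\subseteq\mathbf C_j$ be the set of vertices that select summand $j$. Unless $\mathbf W_j$ is empty or all of $\mathbf C_j$, some edge of tree $j$ has exactly one endpoint in $\mathbf W_j$. The sign of that edge then averages the term to zero. Hence
$$Q_t[\mathbf W]=\sum_{\mathcal J}\Big(\prod_{j\in\mathcal J}\eta^{|\mathbf C_j|-1}t_j\chi_j\Big)\,Q\Big[\mathbf W\setminus\bigcup_{j\in\mathcal J}\mathbf C_j\Big],$$
where $\mathcal J$ ranges over index sets for which the $\mathbf C_j$ are disjoint subsets of $\mathbf W$. In particular, $t=0$ generates $P$.

For intrinsic $\mathbf C$, applying $\Pi_{\mathbf C}$ gives
$$\lambda_{\mathbf C}(t)=\lambda_{\mathbf C}(P)+\eta^{|\mathbf C|-1}\sum_{j:\,\mathbf C_j=\mathbf C}t_j\chi_j+H_{\mathbf C}(t).\tag{2}$$
Here $H_{\mathbf C}$ is a polynomial without constant term in the $t_j$ with $\mathbf C_j\subsetneq\mathbf C$.

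**Step 4: inversion.** Solving (2) in order of increasing $|\mathbf C|$ shows that $t\mapsto\lambda(t)$ is a bijection onto $E$ with a polynomial inverse. So all coordinates near $\lambda(P)$ come from small $t$, and hence from positive instances. This proves openness.

Now let $P'$ be close to $P$ with $\kappa(P')=\kappa(P)$, and solve $\lambda(t)=\lambda(P')$. By Lemma 2, instance $t$ generates $P'$. By Lemma 2 and induction in (2), $t_j=0$ whenever $\mathbf C_j\in\mathcal K$. Every other $t_j$ appears only in the mechanism of a mutable root. So instances $0$ and $t$ are environments of one DGP. ∎

## B Proofs

### B.1 Soundness, Completeness and the Number of Cells

*Proof of Theorem 1.* Interpolate linearly between the mutable mechanisms of two positive environments. This gives a continuous path in $\mathcal P$ along which $\kappa$ is constant. ∎

*Proof of Theorem 2.* By Lemma 3, a stable estimator is locally constant on each level set of $\kappa$. A locally constant map is constant on connected sets. ∎

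*Proof of Theorem 3.* We first reduce the hidden state spaces, following Rosset, Gisin and Wolfe (2018). With everything else fixed, $P$ is a convex combination of distributions indexed by the values of one hidden variable. By Carathéodory's theorem, $K$ of these values suffice. Apply this to each hidden variable in turn, splitting values if necessary. Every $P\in\mathcal P$ is then generated by a positive instance whose hidden variables each have exactly $K$ values, all of positive probability.

Such an instance has at most $N$ parameters. Normalization and a prescribed value of $\kappa$ are polynomial equations of degree at most $n+h$. Encode the positivity of each parameter $p$ by a new variable $y$ and the equation $py^2=1$. The level set is then a continuous image of a real algebraic set in at most $2N$ variables, defined in degree at most $d$.

A real algebraic set in $\mathbb R^m$ defined by polynomials of degree at most $d$ has at most $d(2d-1)^{m-1}$ connected components (Milnor, 1964). This gives the upper bound.

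For the lower bound, Section B.2 shows that the $2^k$ DGPs (1) share one value of $\kappa$, while the stable Algorithm 1 distinguishes them. By Theorem 2 they occupy distinct cells, and $K=128k$. ∎

### B.2 Separation

*Proof of Theorem 4.* **Part 1.** In (1), the parity in the first audit is $N_T\oplus N_B\oplus N_R$. In the second it is $U_3\oplus N_Y\oplus N_B\oplus N_R$. Thus $\delta(z)\le3\varepsilon+3\varepsilon+4\varepsilon<1/2$.

On $I=J=0$ we have
$$T\oplus M\oplus Y=g(Z)\oplus N_T\oplus U_3\oplus N_Y,$$
so $\hat g=g$. In any environment, the predictor is correct unless one of $I,J,N_T,U_3,N_Y$ equals 1. Its risk is at most $5\varepsilon$.

**Part 2.** Let $P^{g,\varepsilon}$ be the distribution of $\mathcal D_g$ when $M$ is an independent fair coin. We first show that $\kappa(P^{g,\varepsilon})$ does not depend on $g$, for any $\varepsilon\in(0,1)$.

Fix $z,i,j,m$ and consider the substitution
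$$(U_1,U_2)\mapsto(U_1\oplus g(z),\,U_2\oplus g(z)).$$
It preserves the law of the exogenous variables and the value of $B$.

- In $(T,B,R)$, the function $g$ appears only if $i=0$. The substitution then removes it from both $T$ and $R$.
- In $(Y,B,R)$, it appears only if $(i,j)=(0,1)$. Then $Y$ does not involve $U_1$, and the substitution again removes $g$.

Lemma 1 gives the claim.

At $\varepsilon=1/2$, every $P^{g,\varepsilon}$ is the uniform distribution. By Lemma 3, $\lambda(\mathcal P)$ contains a ball around its coordinates. For $\varepsilon$ near $1/2$, the segment from $\lambda(P^{g,\varepsilon})$ to $\lambda(P^{g',\varepsilon})$ lies in this ball. By Lemma 2 it corresponds to a path in a level set of $\kappa$. Theorem 2 then gives, for every stable query $q$,
$$q(P^{g,\varepsilon})=q(P^{g',\varepsilon})\quad\text{for all }\varepsilon\text{ near }1/2.\tag{3}$$

Both sides of (3) are analytic in $\varepsilon$ on $(0,1)$. For an analytic query, this holds because $P^{g,\varepsilon}$ is polynomial in $\varepsilon$. For the second kind of query, note that any event in (1), counterfactual or not, is a set of configurations of finitely many exogenous variables. Its probability is a polynomial in $\varepsilon$ that is either identically zero or positive on $(0,1)$. Well-defined conditional probabilities are therefore analytic.

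By the identity theorem, (3) holds for all $\varepsilon\in(0,1)$. Together with stability, this shows that a query-based estimator has the same output for all $g$ and all positive environments.

Let $r_g(f)$ be the risk of $f$ under $P^{g,\varepsilon}$. On $I=J=0$, replacing $g$ by $1-g$ flips $T$ and changes no covariate. Since $f^2+(1-f)^2\ge1/2$,
$$r_g(f)+r_{1-g}(f)\ge(1-\varepsilon)^2/2.\tag{4}$$
Averaging over $g$ proves Part 2.

**Part 3.** Since $T$ has no children, the surgery algorithm skips its branch that intervenes on $T$. Each candidate therefore has the form $f=P_m(T=1\mid\mathbf w)$ and is identifiable. Its entries are stable queries, so $f$ does not depend on $g$.

Under $P^{1-g,\varepsilon}$ the treatment is randomized, so $f$ is a conditional mean of the binary variable $T$. Hence $r_{1-g}(f)\le1/4$. By (4), $r_g(f)\ge(1-\varepsilon)^2/2-1/4\ge1/4-\varepsilon$. ∎

### B.3 Hardness

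The *solution graph* of a Boolean formula joins satisfying assignments that differ in one variable. Given a 3-CNF formula and two solutions, it is PSPACE-complete to decide whether they are connected in this graph (Gopalan et al., 2009). We embed solution graphs into level sets of $\kappa$.

Let $\Phi$ be a 3-CNF formula with at least two variables and one clause. We may assume that each clause has three slots, possibly repeating a literal, and contains no complementary pair. For slot $s$ of clause $c$, let $u(c,s)$ be its variable and let $a(c,s)$ be the value that makes its literal false.

**State spaces.** In Figure 1b:

- $M$ is binary and $Z_1$ is a variable of $\Phi$.
- $Z_2=(c,b)$ is a clause and a bit.
- $Z_3=(c,s,i,j)$ is a clause, a slot and two indices in $\{1,2\}$.
- $T$ and $Y$ are bit vectors with four positions $(a,i)\in\{0,1\}\times\{1,2\}$.
- $R$ is a bit vector with six positions $(s,j)\in\{1,2,3\}\times\{1,2\}$.
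- $B$ consists of a tag, *left* or *right*, and a bit.

The label is $\ell(T)=T[1,1]\oplus T[1,2]$.

**The DGPs.** Take a solution $x$. For each clause $c$, choose a pointer $s_c$ to a slot whose literal is true. All random choices below are independent.

For each variable $u$, draw a uniform even-weight vector $t_u$ and a uniform $i_u\in\{1,2\}$. Let $y_u$ be $t_u$ with position $(x_u,i_u)$ flipped. Let $U_1$ consist of all triples $(t_u,y_u,i_u)$.

For each clause $c$, draw a uniform even-weight vector $r_c^0$ and a uniform $j_c\in\{1,2\}$. Let $r_c^1$ be $r_c^0$ with position $(s_c,j_c)$ flipped. Let $U_2$ consist of all triples $(r_c^0,r_c^1,j_c)$, and let $U_3$ be constant.

Set $T=t_{Z_1}$ and $Y=y_{Z_1}$, and set $R=r_c^b$ when $Z_2=(c,b)$. When $Z_3=(c,s,i,j)$, write $u=u(c,s)$ and $a=a(c,s)$, and choose the tag of $B$ as follows.

- If $x_u=a$, the tag is left when $i_u\ne i$ and right otherwise. In this case $s_c\ne s$.
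- If $x_u\ne a$, the tag is right when $j_c\ne j$ and left otherwise.

In both cases, a left tag implies $t_u[a,i]=y_u[a,i]$, and a right tag implies $r_c^0[s,j]=r_c^1[s,j]$. The bit of $B$ is this common value.

Finally, replace each of $T,Y,B,R$ independently, with probability $\varepsilon$, by a uniform value. Let $Z_1=1$ with probability $1-\varepsilon$, and otherwise let it be uniform on the other variables. Let $Z_2$ and $Z_3$ be uniform. Write $P^x$ for the resulting distribution when $M$ is a fair coin and each pointer is the first true slot.

**Lemma 4.** The value of $\kappa$ does not depend on the solution or the pointers. If $x$ and $x'$ are connected, then $P^x$ and $P^{x'}$ lie in one cell.

*Proof.* Fix $b$. The vectors $t_u$ and $r_c^b$ are independent and uniform on their parity classes. They are jointly independent of all $i_u$ and $j_c$. So for each value of $Z_3$, the tag is a fair coin independent of these vectors, and the bit of $B$ is a prescribed entry of one of them. This describes $Q[T,B,R]$ without reference to $x$ or the pointers. The same argument with $y_u$ in place of $t_u$ applies to $Q[Y,B,R]$. Lemma 1 gives the first claim.

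Suppose two positive instances differ only in the law of one hidden variable and in the mechanisms of its children. Appending a biased bit to that variable, to select between them, realizes any mixture of the two as a positive instance. All c-factors mix with the same weights. If the two instances share $\kappa$, they therefore lie in one cell.

This applies to a change of pointers, through $U_2$. It also applies to a change of solution with fixed pointers, through $U_1$. Adjacent solutions have a common true literal in every clause, because no clause contains a complementary pair. They thus admit common pointers, and the second claim follows. ∎

For any $P$ on these state spaces, define
$$d_{u,p}(P)=P(T[p]\ne Y[p]\mid Z_1=u),\qquad L_u(P)=\{a:\ d_{u,(a,i)}(P)>1/5\text{ for some }i\}.$$

**Lemma 5.** For every $P$ in the cell of $P^x$, the set $\prod_uL_u(P)$ is nonempty and lies in the component of $x$ in the solution graph. For $P=P^x$ it equals $\{x\}$.

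*Proof.* Take any $P$ in the level set of $P^x$ and any positive instance generating it. Using private noises, let $T_{u,m}$, $Y_u$, $R_{c,b}$ and $B_z$ be the potential values at the indicated observed parents. By Lemma 1, the triples $(T_{u,m},B_z,R_{c,b})$ and $(Y_u,B_z,R_{c,b})$ have the same laws as in our construction.

*The lists are nonempty.* With probability at least $1-3\varepsilon$, both $T_{u,0}$ and $T_{u,1}$ have even weight and $Y_u$ has odd weight. Hence $\sum_pd_{u,p}(P)\ge1-3\varepsilon>4/5$. There are four positions, so $L_u(P)\ne\emptyset$.

*They contain only solutions.* Fix a clause $c$. With probability at least $1-2\varepsilon$, the vectors $R_{c,0}$ and $R_{c,1}$ have different parities. So for some position $(s,j)$, the event
$$F'=\{R_{c,0}[s,j]\ne R_{c,1}[s,j]\}$$
has probability at least $(1-2\varepsilon)/6\ge1/7$.

Put $u=u(c,s)$ and $a=a(c,s)$. Fix $i$ and let $z=(c,s,i,j)$. Let $F$ be the event that $T_{u,0}[a,i]$, $T_{u,1}[a,i]$ and $Y_u[a,i]$ are not all equal.

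If $F$ and $F'$ both occur, then $B_z$ has either a left tag and a bit that disagrees with one of these three entries, or a right tag and a bit that disagrees with one of the two entries in $F'$. Each of these five events has the same probability as in our construction, which is at most $2\varepsilon$. Thus $\Pr(F\cap F')\le10\varepsilon$.

The event $F'$ depends only on $U_2$ and the noise of $R$, so it is independent of $F$. Therefore
$$d_{u,(a,i)}(P)\le\Pr(F)\le70\varepsilon<1/5.$$
This holds for both $i$, so $a\notin L_u(P)$. Every assignment in $\prod_uL_u(P)$ therefore satisfies $c$.

*The component is constant on cells.* The set $\prod_uL_u(P)$ is a nonempty subcube of solutions, so it lies in one component. The lists are defined by strict inequalities, so $L_u(P)\subseteq L_u(P')$ for all $P'$ near $P$. The component is thus locally constant on the level set, and hence constant on cells.

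At $P^x$, the number $d_{u,(a,i)}$ is at least $1/2-2\varepsilon$ if $a=x_u$ and at most $2\varepsilon$ otherwise. So the subcube is $\{x\}$. ∎

*Proof of Theorem 5.* The table $P^x$ has size polynomial in that of $\Phi$. It is computable in polynomial time, since each entry involves the random choices for at most two variables and two clauses. By Lemmas 4 and 5, $P^x$ and $P^{x'}$ share a cell exactly when $x$ and $x'$ are connected. This proves the final assertion of the theorem.

Let $\mathcal F$ consist of the DGPs underlying $P^x$, for all pairs $(\Phi,x)$ in which variable 1 is constant on the component of $x$.

**Part 1.** On input $P$, return $\ell(Y)\oplus a$ if $L_1=\{a\}$ throughout the cell of $P$, and return FAIL otherwise. This estimator is stable by Theorem 1. On $\mathcal F$ it returns $\ell(Y)\oplus x_1$, by Theorem 1 and Lemma 5. Since $\ell(t_u)=\ell(y_u)\oplus x_u$, this predictor errs only if $Z_1\ne1$ or one of $T,Y$ is replaced by noise. Its risk is at most $3\varepsilon$ in every environment.

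**Part 2.** Let $\Phi_0$ be a 3-CNF formula in variables $v$, with solutions $v^0$ and $v^1$. We add a latch, in the spirit of Hearn and Demaine (2005). Introduce variables $w_1,w_2$, numbered 1 and 2. For each coordinate $i$ of $v$, add the clauses
$$w_1\vee\neg w_2\vee[v_i=v_i^1],\qquad\neg w_1\vee w_2\vee[v_i=v_i^1].$$
The new formula $\Phi$ allows $w_1\ne w_2$ only when $v=v^1$. Let $x=(0,0,v^0)$ and $x'=(1,1,v^0)$. Let $\psi$ be an estimator as in Part 2.

Suppose $v^0$ and $v^1$ are connected. Then so are $x$ and $x'$: walk to $v^1$, flip both latch bits, and walk back. Lemma 4 and Theorem 2 give $\psi(P^x)=\psi(P^{x'})$.

Suppose they are not connected. Then neither latch bit can ever flip, so the DGPs of both $x$ and $x'$ belong to $\mathcal F$. The covariates have the same law under $P^x$ and $P^{x'}$, since that law is determined by $Q[Y,B,R]$, the laws of the $Z_i$ and the fair coin $M$. With probability at least $1-3\varepsilon$, the label is $\ell(Y)$ under $P^x$ and $1-\ell(Y)$ under $P^{x'}$.

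Clipping a predictor $f$ to $[0,1]$ does not increase its risk. After clipping, its two risks sum to at least
$$\mathbb E\big[(f-\ell(Y))^2+(f-1+\ell(Y))^2\big]-6\varepsilon\ge\tfrac12-6\varepsilon .$$
So no predictor has both risks below $1/4-3\varepsilon$, and $\psi(P^x)\ne\psi(P^{x'})$.

Comparing the two outputs therefore decides a PSPACE-complete problem in polynomial time. ∎
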